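# Exact rank-one reduction of the random bipartite matching model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the bipartite matching model in which $k$ lines of the interaction matrix consist of independent exponential variables, with rates depending only on the column, while the other lines are arbitrary fixed real numbers. We prove that the $k$ random lines can be replaced by the proportional lines $X, X/2,\dots,X/k$, built from a single exponential line $X$. This changes neither the average minimum energy nor the joint distribution of the partners of the other lines and the column prices. The Parisi formula and the Nair–Prabhakar–Sharma law of the prices are immediate special cases. For unit rates it follows that the cancellation proposed by Dotsenko in 1999 does not require the other lines to be exponential, and holds in distribution. We also obtain a variational formula for the thermodynamic limit with finitely many types of lines and i.i.d. columns whose rates are bounded away from zero.

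## 1. The Model

There are $N$ women (columns) and $k+m\le N$ men (lines). The marriage of man $i$ and woman $j$ has energy $M_{ij}$. Each man must marry a different woman, and $\mathcal E(M)$ denotes the minimum total energy. The first $k\ge1$ lines, called the *block*, are random:

$$
M_{ij}=b_j+J_{ij},\qquad P[J]=\prod_{i=1}^{k}\prod_{j=1}^{N}c_j\,e^{-c_jJ_{ij}}\qquad(J_{ij}>0).\tag{1.1}
$$

Here $b_j\in\mathbb R$ and $c_j>0$ are given. The other $m$ men are the *bystanders*. Their lines form a fixed real matrix $A$, about which nothing is assumed.

Let $B$ be the set of women married to the block in the ground state. It is almost surely unique. It determines the marriages of all the bystanders, once a rule for breaking ties within $A$ is fixed. When $k+m<N$ we also consider the *prices*

$$
p_j=\mathcal E(M\text{ without column }j)-\mathcal E(M).\tag{1.2}
$$

The standard model has $k=N$, $b_j=0$ and $c_j=1$. Its average energy $E_N$ tends to $\zeta(2)$, as predicted by Mézard and Parisi [2] and proved by Aldous [3]. The formula $E_N=\sum_{l\le N}l^{-2}$, conjectured by Parisi [4], was proved by Linusson and Wästlund [5] and by Nair, Prabhakar and Sharma [6].

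Earlier, Dotsenko [1], using an idea of Bravyi, had reduced this formula to a cancellation. Let $D$ be a block of unit exponentials with zeros at $(1,1),\dots,(k,k)$, where $k\ge2$. Let $D'$ be such a block with the last zero moved to $(k,k-1)$, so that two men have the same first choice. The claim is that, for $A$ consisting of $N-k$ unit exponential lines,

$$
\mathbb E\,\mathcal E\begin{pmatrix}D'\\A\end{pmatrix}-\mathbb E\,\mathcal E\begin{pmatrix}D\\A\end{pmatrix}=\mathbb E\,\mathcal E(D').\tag{1.3}
$$

In other words, the bystanders do not notice the rivalry. The argument in Appendix A of [1] rests on a symmetry between two ground states which is asserted rather than derived. However, it never uses the fact that $A$ is exponential. This suggests a question: *what can arbitrary bystanders notice about an exponential block?*

To answer it, take independent exponential variables $X_j$ of rates $c_j$, and define

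$$
\hat M=\begin{pmatrix}
b_1+X_1&\cdots&b_N+X_N\\
b_1+X_1/2&\cdots&b_N+X_N/2\\
\vdots&&\vdots\\
b_1+X_1/k&\cdots&b_N+X_N/k\\
&A&
\end{pmatrix}.\tag{1.4}
$$

Quantities belonging to this matrix carry a hat. For $k=1$ the two models coincide. For $k=N=2$, with $b_j=0$ and $c_j=1$, direct calculation gives

$$
\mathbb P(\mathcal E>x)=(1+x)^2e^{-2x},\qquad \mathbb P(\hat{\mathcal E}>x)=3e^{-4x/3}-2e^{-2x}.\tag{1.5}
$$

These distributions are different, with variances $11/16$ and $13/16$, but both have mean $5/4$. The equality of the means is a general fact.

**Theorem 1.** *For every real matrix $A$, all $b_j\in\mathbb R$ and all $c_j>0$, we have $\mathbb E\,\mathcal E(M)=\mathbb E\,\mathcal E(\hat M)$, and $B$ has the same distribution as $\hat B$. If $k+m<N$, then $(B,p_1,\dots,p_N)$ has the same joint distribution as $(\hat B,\hat p_1,\dots,\hat p_N)$.*

Without bystanders and shifts, the model (1.4) is solved by sorting: man $l$ takes the $l$-th smallest value $X_{(l)}$. Write $H_n=1+\frac12+\dots+\frac1n$, with $H_0=0$. For unit rates and $k=N$ we get

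$$
E_N=\sum_{l=1}^N\frac{\mathbb E X_{(l)}}{l}=\sum_{\substack{l,q\le N\\ l+q>N}}\frac1{lq},\qquad
E_N-E_{N-1}=\frac{2H_N}{N}-\frac1{N^2}-\frac{2H_{N-1}}{N}=\frac1{N^2}.
$$

This is Parisi's formula. For unit rates and $k<N$, the gaps between consecutive prices are $(X_{(l+1)}-X_{(l)})/l$, for $l=1,\dots,k$. They are independent exponentials of rates $l(N-l)$, which is the theorem of [6].

With bystanders, the theorem explains (1.3). The *first choice* of a man is the column of the smallest element in his line. Let $\Pi$ be the partition of the $k$ men of the block into classes with the same first choice.

**Theorem 2.** *Let $b_j=0$ and $c_j=1$. For every real matrix $A$, the partition $\Pi$ is independent of $B$. If $\pi$ is a partition with class sizes $\lambda_1,\dots,\lambda_\ell$, and $\lambda_S=\sum_{s\in S}\lambda_s$, then*

$$
\mathbb E[\mathcal E\mid\Pi=\pi]-\mathbb E\,\mathcal E=\frac kN+\sum_{\emptyset\ne S\subseteq\{1,\dots,\ell\}}\frac{(-1)^{|S|}\,H_{\lambda_S}}{|S|\binom{N-\ell+|S|}{|S|}}.\tag{1.6}
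$$

The right side does not depend on $A$ or on $m$. As shown in Appendix B, (1.3) follows for every integrable random $A$ which is independent of the block and whose law is invariant under column permutations.

Theorem 1 can also be applied to several blocks in turn. Suppose there are $N$ men of $T$ types, with $T$ fixed. Type $a$ has $k_a$ men, where $k_a/N\to\alpha_a>0$. Woman $j$ carries a vector of rates $(c_{1j},\dots,c_{Tj})$. These vectors are i.i.d., with a fixed law on $[c_-,\infty)^T$ for some $c_->0$. Given the rates, all the energies are independent exponentials, of rate $c_{aj}$ for a man of type $a$. Let $Z=(Z_1,\dots,Z_T)$ be distributed as the energies of one woman with one man of each type.

**Theorem 3.** *In this model*

$$
\lim_{N\to\infty}\mathbb E\,\mathcal E=\inf_Y\ \sum_{a=1}^T\int_0^\infty\log\frac1{\mathbb P(Z_a\le x\mid Y=a)}\,dx,\tag{1.7}
$$

*where the infimum is over all random labels $Y$, jointly distributed with $Z$, such that $\mathbb P(Y=a)=\alpha_a$.*

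For one type and unit rates, (1.7) reads $-\int_0^\infty\log(1-e^{-x})\,dx=\zeta(2)$.

Exact averages are known for rate matrices of rank one [7, 8], for prescribed zeros [5], and for polymatroid constraints on both sides [10]. In particular, for $m=0$ and $b_j=0$, the equality of averages in Theorem 1 is the urn formula of [7, 8] with equal line rates. None of these results allows arbitrary real entries.

More recently, Wästlund [11] computed the whole distribution of the energy in the standard model, and Mordant [12] found the exact density of the dual potentials for i.i.d. uniform entries. The closest recent result is due to Xu [13]. For a square matrix whose lines are all i.i.d., with any integrable law, he expresses the average energy as a semidiscrete transport cost with Dirichlet masses. Applied to columns, this gives another exact representation of the average in Theorem 3. Theorem 1 differs in that the bystanders need not be random or alike, the replacement is a matrix of rank one, and distributions are preserved as well as the average.

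The proof below uses the subtraction of minima from [1]. The comparison of a matrix with one containing an extra zero, and the study of matrices with two tied ground states, go back to [5, 7]. The harmonic sum (2.4) is familiar from [9].

## 2. The Proof

The bystanders affect the block only through a function of the set $B$, and we need only one property of this function. Let $\chi_u$ denote the unit vectors, and put $\chi_0=0$. A function $f$ on integer vectors, with values in $\mathbb R\cup\{+\infty\}$, has the *exchange property* if the following holds. Whenever $f(x)$ and $f(y)$ are finite and $x_u>y_u$, there is an index $v$ with $x_v<y_v$, or $v=0$, such that

$$
f(x-\chi_u+\chi_v)+f(y+\chi_u-\chi_v)\le f(x)+f(y).\tag{2.1}
$$

These are the M$^\natural$-convex functions. For set functions, identified with functions of 0–1 vectors, they are the negatives of gross substitutes valuations.

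All our functions are finite at only finitely many points. We use the following standard facts [14, Chapter 6, in particular §6.4]. Provided the result is not identically $+\infty$, the exchange property is preserved by:

1. adding a linear function, or a convex function of $\sum_u x_u$;
2. setting a coordinate to zero, or minimizing over a coordinate;
3. dividing the coordinates into groups and minimizing with the group sums prescribed.

For set functions it is also preserved by:

4. replacing each element by several copies, at most one of which may be used.

To check 4, suppose the first set contains a copy which the second lacks. If the second set contains another copy of the same element, swap the two. Otherwise apply (2.1) to the original elements.

An *environment* is a function $\Phi$ on the sets of columns which has the exchange property, is finite somewhere, and equals $+\infty$ on sets of more than $k$ columns. Let $w(B)$ be the minimum of $\sum J_{ij}$ over all ways of giving the women of $B$ distinct husbands from the block. Define $\hat w(B)$ in the same way from $X_j/i$, and put

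$$
\mathcal E(\Phi)=\min_B\,[\Phi(B)+w(B)],\qquad \hat{\mathcal E}(\Phi)=\min_B\,[\Phi(B)+\hat w(B)].\tag{2.2}
$$

The minimizing sets $B(\Phi)$ and $\hat B(\Phi)$ are almost surely unique, since different sets involve different random variables. We prove the following statement, in which $k>N$ is allowed.

**Proposition.** *For every environment $\Phi$, the sets $B(\Phi)$ and $\hat B(\Phi)$ have the same distribution, and $\mathbb E\,\mathcal E(\Phi)=\mathbb E\,\hat{\mathcal E}(\Phi)$.*

**The distribution of the set.** For a function $\psi$ on sets write

$$
G(\Phi,\psi)=\mathbb E\,\psi(B(\Phi)),\qquad \hat G(\Phi,\psi)=\mathbb E\,\psi(\hat B(\Phi)).
$$

We show that $G$ and $\hat G$ satisfy the same recursion in the number of columns.

Let $X_{(1)}\le\dots\le X_{(r)}$ be the values of $X$ on a set $B$ of size $r\le k$. By the rearrangement inequality,

$$
\hat w(B)=\sum_{l=1}^r\frac{X_{(l)}}{k-r+l}.\tag{2.3}
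$$

Adding $t$ to every $X_j$ therefore adds $t\,h(r)$ to $\hat w(B)$, where

$$
h(r)=\frac1k+\frac1{k-1}+\dots+\frac1{k-r+1},\qquad h(0)=0.\tag{2.4}
$$

The function $h$ is convex, so $\Phi_t(B)=\Phi(B)+t\,h(|B|)$ is an environment for every $t\ge0$.

Formula (2.3) also shows that if $X_j=0$, then $\hat w(C\cup j)=\hat w(C)$ for $j\notin C$ and $|C|<k$. Thus a zero column can be eliminated. For sets $C$ not containing $j$, define

$$
\Phi^j(C)=\min\{\Phi(C),\Phi(C\cup j)\},\qquad
\psi^j(C)=\begin{cases}\psi(C\cup j)&\text{if }\Phi(C\cup j)<\Phi(C),\\ \psi(C)&\text{otherwise.}\end{cases}\tag{2.5}
$$

Then $\Phi^j$ is an environment on $N-1$ columns. Write $\Phi_t^j$ and $\psi_t^j$ for the same construction applied to $\Phi_t$.

Let $c=\sum_jc_j$. The minimum of the $X_j$ lies in $dt$ and is attained in column $j$ with probability $c_je^{-ct}dt$. After it is subtracted, the other $X$'s are again independent with their original laws. For all but finitely many $t$, no finite value $\Phi_t(C)$ equals $\Phi_t(C\cup j)$. Hence

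$$
\hat G(\Phi,\psi)=\sum_j\int_0^\infty c_je^{-ct}\,\hat G(\Phi_t^j,\psi_t^j)\,dt.\tag{2.6}
$$

For the independent block, subtracting the minimum produces a single zero rather than a zero column, so this argument is not available. Instead we prove in Appendix A that $g(t)=G(\Phi_t,\psi)$ is locally absolutely continuous on $[0,\infty)$, and that for almost every $t$

$$
g'(t)=\sum_jc_j\left[g(t)-G(\Phi_t^j,\psi_t^j)\right].\tag{2.7}
$$

Multiply by $e^{-ct}$ and integrate over $[0,\infty)$. Since $g$ is bounded, the result is (2.6) with $G$ in place of $\hat G$. For $N=0$ the two quantities are equal, so $G=\hat G$ by induction on $N$.

**The average energy.** Allow a woman to be counted in $B$ without a husband, at a cost $L\ge0$:

$$
\Phi^{(L)}(C)=\min_{B\supseteq C}\left[\Phi(B)+L\,|B\setminus C|\right].
$$

This is an environment, by operations 4, 1 and 2. The function $L\mapsto\mathcal E(\Phi^{(L)})$ is nondecreasing and piecewise linear. It equals $\min\Phi$ at $L=0$, and equals $\mathcal E(\Phi)$ for large $L$. Except at finitely many points, its derivative is $\partial_L\Phi^{(L)}(C)$ evaluated at a minimizing set $C$. Therefore

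$$
\mathbb E\,\mathcal E(\Phi)=\min\Phi+\int_0^\infty G\big(\Phi^{(L)},\partial_L\Phi^{(L)}\big)\,dL.\tag{2.8}
$$

The same formula holds with hats, and the Proposition follows.

**The bystanders.** Let $\Psi(B)$ be the minimum energy of the bystanders on the columns outside $B$. Put

$$
\Phi(B)=\sum_{j\in B}b_j+\Psi(B)\quad\text{if }|B|=k,\qquad \Phi(B)=+\infty\quad\text{otherwise}.\tag{2.9}
$$

Then $\mathcal E(\Phi)=\mathcal E(M)$ and $\hat{\mathcal E}(\Phi)=\mathcal E(\hat M)$.

To verify (2.1), add zero lines to $A$ until it has $N-k$ lines. Take optimal matchings onto the complements of two sets $B$ and $B'$, and let $j\in B\setminus B'$. The alternating path which starts at $j$ ends in a column $j'\in B'\setminus B$, because both matchings cover every line. Switching the matchings along this path exchanges $j$ and $j'$ and preserves the sum of the two energies. Thus $\Phi$ is an environment, and the first two assertions of Theorem 1 follow. This verification also allows entries $+\infty$ in $A$.

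**The prices.** Let $k+m<N$ and $s\in\mathbb R^N$. Add a bystander who has energy $-s_j$ with woman $j$, and energy $0$ with a new woman available only to him. By the preceding paragraph and operation 2, this defines an environment $\Phi_{[s]}\le\Phi$ on the original columns. Moreover,

$$
\mathcal E(\Phi_{[s]})=\mathcal E(\Phi)+\min\{0,\ \min_j(p_j-s_j)\}.
$$

Fix a set $B_0$ of size $k$, and consider the event

$$
\{B(\Phi)=B_0\ \text{ and }\ p_j\ge s_j\text{ for all }j\}.
$$

On this event $\mathcal E(\Phi_{[s]})=\Phi(B_0)+w(B_0)$. This forces $\Phi_{[s]}(B_0)=\Phi(B_0)$ and $B(\Phi_{[s]})=B_0$. Conversely, these two equalities give $\mathcal E(\Phi_{[s]})=\Phi(B_0)+w(B_0)\ge\mathcal E(\Phi)$, and so they imply the event.

The probability of the event is therefore $\mathbb P(B(\Phi_{[s]})=B_0)$ if $\Phi_{[s]}(B_0)=\Phi(B_0)$, and zero otherwise. The same holds with hats. By the Proposition the two probabilities agree for all $s$ and $B_0$, which proves Theorem 1. ∎

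Theorems 2 and 3 are deduced in Appendices B and C.

We end with two restrictions. First, the lines of one block must have the same law; lines with different laws have to be placed in different blocks. Second, the exchange property cannot simply be dropped. Take $k=2$, $N=4$ and unit rates, and let $\Phi$ vanish on $\{1,2\}$ and $\{3,4\}$ and be infinite elsewhere. Integrating the squares of the functions (1.5) gives $\mathbb E\,\mathcal E=103/128$, whereas $\mathbb E\,\hat{\mathcal E}=31/40$.

## 3. Appendix A

Here we prove (2.7). We write both sides as integrals over the matrices with two ground states, and then show that the integrands agree.

A *state* $\sigma$ is a set of cells $(i,j)$ of the block, no two in the same line or column, whose set of columns $B_\sigma$ has $\Phi(B_\sigma)<\infty$. Its energy is

$$
\mathcal H_t(\sigma)=\Phi_t(B_\sigma)+\sum_{e\in\sigma}J_e.\tag{3.1}
$$

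We abbreviate $\psi(B_\sigma)$ to $\psi(\sigma)$.

For $\sigma\ne\sigma'$, let $\mu^t_{\sigma\sigma'}$ be the measure

$$
\delta\big(\mathcal H_t(\sigma)-\mathcal H_t(\sigma')\big)\,P[J]\,dJ,
$$

restricted to the matrices for which both $\sigma$ and $\sigma'$ are ground states. Explicitly, choose a cell $e$ belonging to exactly one of the two states. Solve the equation $\mathcal H_t(\sigma)=\mathcal H_t(\sigma')$ for $J_e$, and integrate $P[J]$ over the other entries. All nonzero coefficients in this equation are $\pm1$, so the result does not depend on the choice of $e$. The total mass is at most $\max_jc_j$.

Three distinct 0–1 vectors are never collinear. Hence, $\mu^t_{\sigma\sigma'}$-almost everywhere, there is no third ground state.

**The left side.** Fix $J$ outside a null set and increase $t$. The ground state changes finitely many times. Each change occurs at a tie of exactly two states, and goes from the larger state $\sigma'$ to the smaller state $\sigma$. Changing variables from $J_e$ to the time of the tie, we see that this change occurs in $dt$ with probability

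$$
[h(|\sigma'|)-h(|\sigma|)]\left(\int d\mu^t_{\sigma\sigma'}\right)dt.
$$

Summing the jumps of $\psi$ shows that $g$ is locally absolutely continuous, and that almost everywhere

$$
g'(t)=\sum_{\{\sigma,\sigma'\}}[\psi(\sigma')-\psi(\sigma)]\int[h(|\sigma|)-h(|\sigma'|)]\,d\mu^t_{\sigma\sigma'}.\tag{3.2}
$$

The sum is over unordered pairs.

**The right side.** From now on $t$ is fixed and omitted from the notation. For a column $j$, consider the sets $\rho$ of cells outside this column, no two in the same line or column. Let $\rho_j$ be the one which minimizes

$$
\Phi(B_\rho\cup j)+\sum_{e\in\rho}J_e.\tag{3.3}
$$

If (3.3) is always infinite, then no state uses column $j$, and this column contributes nothing to either (2.7) or the sums below. Otherwise $\rho_j$ is almost surely unique, does not depend on the entries of column $j$, and has at most $k-1$ cells. Define

$$
\omega_{(i,j)}=\begin{cases}\dfrac1{k-|\rho_j|}&\text{if }\rho_j\text{ has no cell in line }i,\\[2mm] 0&\text{otherwise.}\end{cases}
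$$

Then $\sum_i\omega_{(i,j)}=1$.

Take $e=(i,j)$, and fix all entries except $J_e$ in such a way that $\omega_e>0$. The best state containing $e$ is $\sigma=\rho_j\cup e$. Let $\sigma'$ be the best state not containing $e$. The ground state is $\sigma$ for $J_e<\theta$ and $\sigma'$ for $J_e>\theta$, with some threshold $\theta$. If there is no such $\sigma'$, put $\theta=\infty$.

For small $J_e>0$, the state $\sigma$ is the best of all the states using column $j$. It is the ground state exactly when the minimum of (3.3) is strictly below the best energy attainable without column $j$. By (2.5), the value of $\psi$ at the ground state for small $J_e$ is therefore $\psi^j(B(\Phi^j))$. Averaging over $J_e$ alone gives

$$
c_j\,\mathbb E_{J_e}\!\left[\psi(B(\Phi))-\psi^j(B(\Phi^j))\right]
=\mathbf 1_{\{0<\theta<\infty\}}\;c_je^{-c_j\theta}\,[\psi(\sigma')-\psi(\sigma)].
$$

The factor $c_je^{-c_j\theta}$ is the density of $J_e$ at the tie. Multiply by $\omega_e$, average over the other entries, and sum over all cells. We obtain

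$$
\sum_jc_j\left[G(\Phi,\psi)-G(\Phi^j,\psi^j)\right]
=\sum_{\{\sigma,\sigma'\}}[\psi(\sigma')-\psi(\sigma)]\int[\kappa(\sigma,\sigma')-\kappa(\sigma',\sigma)]\,d\mu_{\sigma\sigma'},\tag{3.4}
$$

where $\kappa(\sigma,\sigma')=\sum_{e\in\sigma\setminus\sigma'}\omega_e$.

For $e=(i,j)\in\sigma\setminus\sigma'$, the set $\rho_j$ is unique $\mu_{\sigma\sigma'}$-almost everywhere, since $J_e$ may be taken as the eliminated variable. If $\omega_e>0$, then $\rho_j\cup e$ is the best state containing $e$, so $\rho_j=\sigma\setminus e$. Thus

$$
\omega_e=\frac{\mathbf 1\{\rho_j=\sigma\setminus e\}}{k-|\sigma|+1}.\tag{3.5}
$$

Comparing (3.2) with (3.4), it remains to prove that, when $\sigma$ and $\sigma'$ are the only ground states,

$$
\kappa(\sigma,\sigma')-\kappa(\sigma',\sigma)=h(|\sigma|)-h(|\sigma'|).\tag{3.6}
$$

**The cancellation.** The rest of the argument is deterministic. Extend $\mathcal H$ by (3.1) to all sets of cells with distinct columns, now allowing several cells in one line. Let $\mathcal E$ be the ground state energy. Call line $i$ *contested* if there is a set $\tau$ with $\mathcal H(\tau)<\mathcal E$ which has two cells in line $i$ and at most one in every other line. This notion does not refer to any particular ground state.

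Let $F(x)$ be the minimum of $\mathcal H$ over the sets with $x_i$ cells in line $i$, for every $i$. For a marked cell $e$, define $F_e$ in the same way, except that $e$ is removed from its line and forms an additional line $*$. By operations 4, 1 and 3, both $F$ and $F_e$ have the exchange property. On 0–1 vectors we have $F\ge\mathcal E$.

*(a) A line which is empty in some ground state is not contested.*

This is a form of the nesting lemma of [7]. Suppose $\tau$ shows that line $i$ is contested. Let $x$ and $y$ be the vectors of $\tau$ and of the ground state, so that $x_i=2$ and $y_i=0$. Applying (2.1) to $F$ with $u=i$ gives two 0–1 vectors whose values have sum less than $2\mathcal E$. This is impossible.

*(b) Let $e=(i,j)$ belong to a ground state $\sigma$. Then $\sigma\setminus e$ minimizes (3.3) if and only if line $i$ is not contested.*

Suppose $\rho$ is strictly better than $\sigma\setminus e$ in (3.3). Then $\mathcal H(\rho\cup e)<\mathcal E$, so $\rho\cup e$ is not a state. It must have two cells in line $i$, and this line is contested.

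Conversely, suppose $\tau$ shows that line $i$ is contested. If $e\in\tau$, then $\tau\setminus e$ is better than $\sigma\setminus e$. If $e\notin\tau$, use $F_e$. The vectors $x$ of $\tau$ and $y$ of $\sigma$ have $x_i=2$ and $y_i=0$. So (2.1) with $u=i$ gives two 0–1 vectors, one of which has $F_e<\mathcal E$. A set $\tau'$ attaining this value is not a state, so it contains $e$. Then $\tau'\setminus e$ has at most one cell in each line and is better than $\sigma\setminus e$. This proves (b).

Let $n$ be the number of lines used by $\sigma$ only, and $n'$ the number used by $\sigma'$ only. Let $d$ be the number of uncontested lines in which both states have a cell and the two cells differ. By (3.5), (a) and (b),

$$
\kappa(\sigma,\sigma')=\frac{n+d}{k-|\sigma|+1},\qquad
\kappa(\sigma',\sigma)=\frac{n'+d}{k-|\sigma'|+1}.\tag{3.7}
$$

If $|\sigma|=|\sigma'|$, then $n=n'$ and both sides of (3.6) vanish. In the remaining case we may assume $|\sigma'|>|\sigma|$.

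*(c) If $|\sigma'|>|\sigma|$, then $n=0$, $n'=1$ and $d=0$.*

Let $x$ and $y$ be the vectors of $\sigma'$ and $\sigma$, and let $i$ be a line used by $\sigma'$ only. Apply (2.1) to $F$ with $u=i$. The two resulting 0–1 vectors have total value at most $2\mathcal E$, so both belong to ground states. Since $y+\chi_i-\chi_v\ne y$, this vector equals $x$. Comparing sizes gives $v=0$. Hence $n=0$ and $n'=1$.

Now let $s$ be a line in which $\sigma$ has a cell $e$ and $\sigma'$ has a different cell. For $F_e$, the vectors of the two states are

$$
x=z+\chi_s+\chi_i,\qquad y=z+\chi_*,
$$

where $z$ records the other common lines. Apply (2.1) with $u=i$. Either $v=0$ or $v=*$.

If $v=0$, then

$$
F_e(z+\chi_s)+F_e(z+\chi_*+\chi_i)\le2\mathcal E.
$$

Both vectors describe states, so $z+\chi_s$ is the vector of a ground state. That state does not contain $e$ and does not use line $i$. It is therefore a third ground state, a contradiction.

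Hence $v=*$, and

$$
F_e(z+\chi_s+\chi_*)+F_e(z+\chi_i)\le2\mathcal E.
$$

The vector $z+\chi_i$ describes only states other than $\sigma$ and $\sigma'$, so its value exceeds $\mathcal E$. Consequently $F_e(z+\chi_s+\chi_*)<\mathcal E$, which says that line $s$ is contested. Thus $d=0$, and (c) is proved.

In this case $|\sigma'|=|\sigma|+1$, and (3.7) gives

$$
\kappa(\sigma,\sigma')-\kappa(\sigma',\sigma)=-\frac1{k-|\sigma|}=h(|\sigma|)-h(|\sigma'|).
$$

This proves (3.6), and with it (2.7). ∎

## 4. Appendix B

Here we prove Theorem 2 and the identity (1.3). All rates equal one and all shifts are zero.

Consider first a block of $q$ exponential lines, with all the other lines fixed. Its environment $\Phi$, given by (2.9), is finite only on sets of size $q$, so $\Phi_t=\Phi+tH_q$. Subtracting the smallest $X_j$ as in (2.6), and applying the Proposition to $\Phi$ and to each $\Phi^j$, we get

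$$
G(\Phi,\psi)=\frac1N\sum_jG(\Phi^j,\psi^j),\qquad
\mathbb E\,\mathcal E(\Phi)=\frac{H_q}N+\frac1N\sum_j\mathbb E\,\mathcal E(\Phi^j).\tag{4.1}
$$

The environment $\Phi^j$ describes the matrix in which these $q$ lines have zeros in column $j$. So placing $q$ zeros in one uniformly chosen column lowers the average energy by $H_q/N$, and does not change the law of the set of women married to these $q$ men. Given that set, the other lines are matched in the same way as before.

Now return to the $k$ lines of Theorem 2, and subtract from each its minimum. This does not change $B$. The minima have total mean $k/N$ and are independent of the reduced matrix. Each reduced line has a zero at a uniformly chosen first choice, and independent unit exponentials elsewhere. Let $\varepsilon(\pi)$ be the average energy of the reduced matrix given $\Pi=\pi$. Then

$$
\mathbb E[\mathcal E\mid\Pi=\pi]=\frac kN+\varepsilon(\pi).
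$$

Fix a partition $\pi$ with $\ell$ classes, and start again from the original matrix. For each class, independently choose a uniform column and set the entries of that class in that column to zero. Apply (4.1) to the classes one at a time. The law of $B$ is unchanged, and the average energy falls by $\sum_sH_{\lambda_s}/N$.

Different classes may choose the same column. The resulting pattern of zeros is a given coarsening $\pi'\ge\pi$ with probability $(N)_{|\pi'|}/N^\ell$, where $(N)_r=N(N-1)\cdots(N-r+1)$. Given $\pi'$, the matrix has the law of the reduced matrix conditioned on $\Pi=\pi'$. Therefore

$$
\sum_{\pi'\ge\pi}(N)_{|\pi'|}\,\mathbb P(B=B_0\mid\Pi=\pi')=N^\ell\,\mathbb P(B=B_0),\tag{4.2}
$$

$$
\sum_{\pi'\ge\pi}(N)_{|\pi'|}\,\varepsilon(\pi')=N^\ell\Big[\mathbb E\,\mathcal E-\frac1N\sum_{s=1}^{\ell}H_{\lambda_s}\Big].\tag{4.3}
$$

Both systems are triangular, with nonzero diagonal since $k\le N$. Since $\sum_{\pi'\ge\pi}(N)_{|\pi'|}=N^\ell$, the unique solution of (4.2) is

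$$
\mathbb P(B=B_0\mid\Pi=\pi)=\mathbb P(B=B_0).
$$

This is the asserted independence.

We solve (4.3) by Möbius inversion on the partition lattice. The Möbius function $\mu(\pi,\pi')$ has one factor $(-1)^{r-1}(r-1)!$ for each class of $\pi'$ formed from $r$ classes of $\pi$. It satisfies $\sum_{\pi'\ge\pi}\mu(\pi,\pi')N^{|\pi'|}=(N)_\ell$. Collecting the terms in which the classes indexed by $S$ form one class of $\pi'$, we find

$$
(N)_\ell\,\varepsilon(\pi)=(N)_\ell\,\mathbb E\,\mathcal E-\sum_{S\ne\emptyset}(-1)^{|S|-1}(|S|-1)!\,(N)_{\ell-|S|}\,H_{\lambda_S}.
$$

Division by $(N)_\ell$ gives (1.6). ∎

Finally, compare the partition with class sizes $(2,1,\dots,1)$ and the partition into singletons. By (1.6), the difference of their values of $\varepsilon$ does not depend on $A$. With no bystanders it equals $\mathbb E\,\mathcal E(D')$, because $\mathcal E(D)=0$.

Suppose $A$ is integrable, independent of the block, and invariant in law under column permutations. Then the zeros may be moved to the positions they occupy in $D'$ and $D$, and we obtain (1.3). By the independence of $\Pi$ and $B$, the total energy of the bystanders also has the same distribution in the two problems on the left of (1.3).

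## 5. Appendix C

Here we prove Theorem 3. Apply Theorem 1 to each type in turn, conditioning on the rates and on all the other lines. The $i$-th man of type $a$ then has energies $Z_{aj}/i$, where the vectors $(Z_{1j},\dots,Z_{Tj})$ are independent copies of $Z$.

For a set $C$ of columns let $n_a(C,x)=\#\{j\in C:Z_{aj}\le x\}$. By (2.3), the minimum energy of $C$ with the first $|C|$ men of type $a$ is

$$
W_a(C)=\int_0^\infty\left[H_{|C|}-H_{n_a(C,x)}\right]dx.
$$

Thus, exactly for every $N$,

$$
\mathbb E\,\mathcal E=\mathbb E\min\sum_aW_a(C_a),\tag{5.1}
$$

where the minimum is over the partitions of the columns with $|C_a|=k_a$.

**Lower bound.** Take the optimal partition and a uniformly chosen column. Let $Z$ be the vector of this column and $Y_N$ its class. Then

$$
\mathbb P(Y_N=a)=\frac{k_a}N,\qquad \mathbb E\,n_a(C_a,x)=N\,\mathbb P(Y_N=a,\ Z_a\le x).
$$

For $n\le k$ we have $H_k-H_n\ge\log\frac{k+1}{n+1}$. Jensen's inequality therefore gives

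$$
\mathbb E\,\mathcal E\ge\sum_a\int_0^\infty\log\frac{k_a+1}{N\,\mathbb P(Y_N=a,\ Z_a\le x)+1}\,dx,
$$

and the integrands are nonnegative.

Choose a subsequence along which $\mathbb E\,\mathcal E$ tends to its lower limit and $(Z,Y_N)$ converges in law to some $(Z,Y)$. The law of $Z_a$ is fixed and has no atoms, so the probabilities above converge for every $x$. By Fatou's lemma, the lower limit is at least the right side of (1.7).

**Upper bound.** Fix an admissible joint law of $(Z,Y)$, and put $F_a(x)=\mathbb P(Z_a\le x\mid Y=a)$. Label the columns independently according to this law, and let $C'_a$ be the set of columns with label $a$. Given $|C'_a|=r$, the variable $n_a(C'_a,x)$ is binomial with parameters $r$ and $F_a(x)$.

For a binomial variable $n$ with parameters $r$ and $F$,

$$
\mathbb E[H_r-H_n]=\sum_{l=1}^r\frac{(1-F)^l}l\le\log\frac1F.
$$

Indeed, the $l$-th trial increases $\mathbb E H_n$ by $(1-(1-F)^l)/l$. Hence $\sum_a\mathbb E\,W_a(C'_a)$ is at most the sum in (1.7) for this $Y$.

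It remains to correct the sizes of the classes. From each class which is too large, remove the last men together with their wives. This lowers the energy. Give these women to the missing men of the classes which are too small. The number $R$ of women moved satisfies $\mathbb E R=o(N)$.

Put $V_j=\max_aZ_{aj}$ and $\alpha=\min_a\alpha_a$. The $V_j$ are i.i.d. and have a finite second moment, because the rates are at least $c_-$. If all the classes $C'_a$ have at least $\alpha N/2$ columns, then for any $K>0$ the added energy is at most

$$
\frac2{\alpha N}\Big(KR+\sum_jV_j\,\mathbf 1_{\{V_j>K\}}\Big).
$$

The average of this bound tends to zero when first $N\to\infty$ and then $K\to\infty$.

The opposite event has exponentially small probability. On it the added energy is at most $\sum_jV_j$, so its contribution vanishes by the Cauchy–Schwarz inequality. Taking the infimum over $Y$ completes the proof of (1.7). ∎
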